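# Unbiased estimation after selection from bivariate normal populations under LINEX loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $k\ge2$ independent bivariate normal populations with a common known covariance matrix. The population with the largest $X$-observation is selected, and its $Y$-mean $\theta_y^S$ is estimated under the LINEX loss with parameter $a$. A selected normal mean is known to have no unbiased estimator in the ordinary sense. We show that an estimator that is unbiased for the LINEX loss exists if and only if $a\sigma_{xy}\ge0$. For $a\sigma_{xy}>0$, an explicit unbiased estimator is obtained and proved to be asymptotically minimax among all estimators as $k\to\infty$. For $a\sigma_{xy}<0$, the bias cannot even be made uniformly small. For two populations, the infimum of the maximum bias is found exactly in terms of Jacobi theta functions, together with the risk incurred in approaching it. For every $k$, two-sided bounds are given. The results are illustrated on a poultry feeds data set.

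## 1. Introduction

When the same data are used to choose a population and to estimate its mean, the usual estimate is biased. For normal populations this bias cannot be removed; see Putter and Rubinstein (1968) and Vellaisamy (2009). Later work has therefore reduced the bias (Dahiya, 1974), used a second sample (Cohen and Sackrowitz, 1989), or turned to median unbiasedness (Andrews et al., 2024).

Ordinary unbiasedness is the notion that belongs to squared error. When the two directions of error have different costs, it is common to use the LINEX loss (Zellner, 1986)
$$L(\delta,\theta)=e^{a(\delta-\theta)}-a(\delta-\theta)-1,\qquad a\neq0. \tag{1}$$
Parsian and Farsipour (1999) and Misra and van der Meulen (2003) studied the selected normal mean under (1). Mohammadi and Towhidi (2017) treated two bivariate normal populations under squared error, and Arshad, Abdalghani and Meena (2019) treated them under (1). In the setting of the last paper, we ask whether the selection bias can be removed when it is measured by the loss actually in use, and if not, how much of it must remain.

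Let $Z_i=(X_i,Y_i)^\top\sim N_2(\theta^{(i)},\Sigma)$, $i=1,\dots,k$, be independent. The means $\theta^{(i)}=(\theta_x^{(i)},\theta_y^{(i)})^\top$ are unknown and unrestricted. The matrix $\Sigma$, with entries $\sigma_{xx},\sigma_{xy},\sigma_{yy}$, is known and positive definite. Write $Z$ and $\theta$ for the full vectors in $\mathbb R^{2k}$, and $X=(X_1,\dots,X_k)$. Let $X_{(1)}<\dots<X_{(k)}$ be the order statistics, $S$ the index of the largest, and $Y_{[k]}=Y_S$ its concomitant. The target is $\theta_y^S=\theta_y^{(S)}$. An estimator is any real-valued measurable function of $Z$, and $R(\delta,\theta)$ is its risk under (1).

Define
$$M(\delta,\theta)=E_\theta\, e^{a(\delta-\theta_y^S)},\qquad B(\delta,\theta)=\frac1a\ln M(\delta,\theta).$$
If the risk is finite, $R(\delta-d,\theta)$ is minimized over constants $d$ at $d=B(\delta,\theta)$. We call $B$ the *LINEX bias*, and we call $\delta$ *LINEX-unbiased* if
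$$E_\theta\, e^{a(\delta-\theta_y^S)}=1\quad\text{for all }\theta. \tag{2}$$
This is the condition of Lehmann (1951), with the translates of $\theta_y^S$ as the false values. For $a>0$, it says that a buyer with utility $1-e^{-at}$ who pays $\delta$ for the selected population breaks even, whatever the means are.

For a nonrandom target, (2) is equivalent to
$$E_\theta\, e^{a\delta}=E_\theta\, e^{a\theta_y^S}\quad\text{for all }\theta. \tag{3}$$
After selection the two conditions differ. Conditions of type (3) are studied under the name of risk unbiasedness by Nematollahi and Jafari Jozani (2016) and Arshad and Abdalghani (2020). To keep the two apart, we call (3) *moment unbiasedness*. Both notions are implicit in Arshad et al. (2019): their function $\Psi$ is $-B(Y_{[2]},\theta)$, and their estimator $\delta_{N,3}$ is a plug-in attempt at (3).

The following notation is used throughout:
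$$h=a\sigma_{xy},\qquad b=\frac{a\sigma_{xy}}{\sqrt{\sigma_{xx}}},\qquad \ell=\sqrt{2\ln k},\qquad V_i=\frac{X_i}{\sqrt{\sigma_{xx}}},\qquad \xi_i=V_i-E_\theta V_i .$$
Also, $e_i$ is the $i$th unit vector of $\mathbb R^k$, and $\phi,\Phi$ are the standard normal pdf and cdf.

In Section 2 we show that (2) can be satisfied exactly when $h\ge0$, and (3) exactly when $h\le0$. In Section 3 we prove that an explicit solution of (2) is asymptotically minimax. Section 4 contains the main result: for $k=2$ and $h<0$,
$$\inf_\delta\sup_\theta|B(\delta,\theta)|=\frac1{2|a|}\ln\frac{\sum_{n\in\mathbb Z}q^{n^2}}{\sum_{n\in\mathbb Z}(-1)^nq^{n^2}},\qquad q=\exp\Big(-\frac{\pi^2\sigma_{xx}}{a^2\sigma_{xy}^2}\Big).$$
For $k\ge3$ we obtain bounds and asymptotics, but not the exact value. Section 5 treats a data set, and Section 6 compares the estimators.

## 2. Unbiased Estimators of $\theta_y^S$

Without selection, $Y_i-a\sigma_{yy}/2$ is LINEX-unbiased for $\theta_y^{(i)}$. Its analogue after selection is, in the notation of Arshad et al. (2019),
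$$\delta_{N,2}=Y_{[k]}-\tfrac12a\sigma_{yy}.$$
Let $v_i\in\mathbb R^{2k}$ have $i$th block $a(\sigma_{xy},\sigma_{yy})^\top$ and all other blocks zero. Every estimator can be written as
$$\delta=\delta_{N,2}+\frac1a\ln w_S(Z-v_S) \tag{4}$$
with positive functions $w_1,\dots,w_k$. Indeed, one may take $w_i(z)=\exp\{a(\delta-\delta_{N,2})(z+v_i)\}$. For $z\in\mathbb R^{2k}$ with first components $x=(x_1,\dots,x_k)$, put
$$A(x)=\Big\{i:\ x_i+h>\max_{j\ne i}x_j\Big\},\qquad w(z)=\sum_{i\in A(x)}w_i(z).$$

**Lemma 1.** *For the estimator (4) and every measurable $f\ge0$,*
$$E_\theta\big[e^{a(\delta-\theta_y^S)}f(Z-v_S)\big]=E_\theta\big[w(Z)f(Z)\big].$$
*In particular, $M(\delta,\theta)=E_\theta\, w(Z)$.*

*Proof.* Completing the square gives, for measurable $g\ge0$,
$$E_\theta\big[e^{a(Y_i-\theta_y^{(i)})-a^2\sigma_{yy}/2}\,g(Z)\big]=E_\theta\, g(Z+v_i). \tag{5}$$
Take $g(z)=\mathbf 1\{x_i>\max_{j\neq i}x_j\}\,w_i(z-v_i)f(z-v_i)$. Then $g(z+v_i)=\mathbf 1\{i\in A(x)\}\,w_i(z)f(z)$. Summing over $i$ gives the result. ∎

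**Theorem 1.** *A LINEX-unbiased estimator of $\theta_y^S$ exists if and only if $a\sigma_{xy}\ge0$. The LINEX-unbiased estimators are exactly the estimators (4) with $w=1$ almost everywhere. For $h=a\sigma_{xy}\geq 0$, one of them is*
$$\delta_U=Y_{[k]}-\frac{a\sigma_{yy}}2-\frac1a\ln N,$$
*where*
$$N=1+\#\big\{j\ne S:\ X_j>\max(X_{(k)}-2h,\ X_{(k-1)}-h)\big\}.$$

*Proof.* By Lemma 1 and the completeness of $Z$, condition (2) is equivalent to $w=1$ almost everywhere.

If $h<0$, then $A(x)$ is empty whenever the two largest coordinates of $x$ differ by at most $|h|$. So $w$ vanishes on a set of positive measure, whatever the estimator.

If $h\ge0$, then for almost every $x$ the set $A(x)$ contains the index of the largest coordinate. Hence $w_i(z)=1/|A(x)|$ gives $w=1$ almost everywhere. It remains to check that $|A(X-he_S)|=N$. For $h=0$, both equal one. For $h>0$, we have $A(x)=\{i:x_i>\max_jx_j-h\}$. The largest coordinate of $X-he_S$ is $\max(X_{(k)}-h,X_{(k-1)})$, and $S\in A(X-he_S)$. This gives the stated formula. ∎

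**Remark 1.** For $k=2$ the estimator is
$$\delta_U=Y_{[2]}-\frac{a\sigma_{yy}}2-\frac{\ln2}{a}\,\mathbf 1\{X_{(2)}-X_{(1)}<2a\sigma_{xy}\},$$
which lies in the equivariant class $\mathcal Q_c$ of Arshad et al. (2019). For $h>0$, $A(X)$ is the subset selected by the rule of Gupta (1965). Counts of close competitors are also used to build confidence intervals for a winner; see Shi and Barber (2026) and the references there. Those constructions give coverage inequalities, whereas the count $N$ gives an identity.

The next result follows from (5) by the standard method of Robbins (1988). We include it because the sign condition is reversed.

**Theorem 2.** *A moment-unbiased estimator of $\theta_y^S$ exists if and only if $a\sigma_{xy}\le0$. It is then unique up to null sets, and equals*
$$\delta_M=\frac1a\ln\Big(\sum_{i:\,X_i\ge X_{(k)}-|h|}e^{aY_i}\Big)-\frac{a\sigma_{yy}}2 .$$

*Proof.* Apply (5) to $g(z)=\mathbf 1\{x_i-h>\max_{j\ne i}x_j\}$, multiply by $e^{a\theta_y^{(i)}}$, and sum over $i$. This shows that
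$$U=\sum_ie^{aY_i-a^2\sigma_{yy}/2}\,\mathbf 1\Big\{X_i-h>\max_{j\ne i}X_j\Big\}$$
has expectation $E_\theta e^{a\theta_y^S}$. By completeness, (3) is equivalent to $e^{a\delta}=U$ almost surely. For $h>0$, $U$ vanishes with positive probability. For $h\le0$, $U=e^{a\delta_M}$ almost surely. ∎

**Remark 2.** All the theorems of this paper hold, with the same proofs, for the univariate problem of estimating the mean of the population with the largest observation. One takes $Y_i=X_i$ and $\sigma_{xx}=\sigma_{xy}=\sigma_{yy}$, and works in $\mathbb R^k$. The winner's mean thus has a LINEX-unbiased estimator for every $a>0$ and for no $a<0$. The theorem of Putter and Rubinstein concerns the limiting case $a=0$.

## 3. Some Minimaxity Results

In this section we show that, when $h>0$, exact unbiasedness costs nothing in maximum risk to first order in $k$.

We have $a(Y_i-\theta_y^{(i)})=b\xi_i+\eta_i$, where the $\eta_i$ are centred and independent of $X$. Hence, if $\ln w_S(Z-v_S)$ is integrable, the estimator (4) has risk
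$$R(\delta,\theta)=\frac{a^2\sigma_{yy}}2+M(\delta,\theta)-1-bE_\theta\xi_S-E_\theta\ln w_S(Z-v_S). \tag{6}$$
Moreover, $0\le E_\theta\xi_S\le\ell$. The first inequality holds because $E_\theta X_{(k)}\ge\max_i\theta_x^{(i)}\ge E_\theta\theta_x^{(S)}$. The second is the usual bound on $E\max_i\xi_i$.

**Theorem 3.** *Let $a\sigma_{xy}>0$.*

*(i) For every $k\ge2$,* $\ \sup_\theta R(\delta_U,\theta)\le\frac12a^2\sigma_{yy}+b\sqrt{2\ln k}+\ln3$.

*(ii) As $k\to\infty$,* $\ \inf_\delta\sup_\theta R(\delta,\theta)=(1+o(1))\,b\sqrt{2\ln k}$, *where the infimum is over all estimators.*

*Consequently, $\delta_U$ is asymptotically minimax.*

*Proof.* (i) By (6) and Jensen's inequality, $R(\delta_U,\theta)\le a^2\sigma_{yy}/2+\ln E_\theta N$.

Let $C_j$ be the set of $x$ for which $x_j$ is one of the two largest coordinates. If $j=S$, or if $j$ is counted in the definition of $N$, then $X+he_j\in C_j$. Splitting according to whether $\xi_j\le\ell$, we get
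$$P_\theta(X+he_j\in C_j)=E_\theta\big[e^{b\xi_j-b^2/2}\,\mathbf 1\{X\in C_j\}\big]\le e^{b\ell}P_\theta(X\in C_j)+\Phi(b-\ell).$$
Since $\sum_jP_\theta(X\in C_j)=2$, it follows that $E_\theta N\le2e^{b\ell}+k\Phi(b-\ell)$.

If $\ell\ge b$, the last term is at most $e^{\ell^2/2-(\ell-b)^2/2}\le e^{b\ell}$. If $\ell<b$, it is at most $k=e^{\ell^2/2}\le e^{b\ell}$. Thus $E_\theta N\le3e^{b\ell}$.

(ii) The upper bound follows from (i). For the lower bound we use a sparse two-point prior, as in Donoho et al. (1992). Fix $0<\varepsilon<b/3$ and $m\ge2$, and put $r=\sqrt{2\ln m}$ and $T=\ell+2\varepsilon-r$. For $k>m$, let $\tau_1,\dots,\tau_k$ be independent, equal to $T$ with probability $m/k$ and to $0$ otherwise. Set
$$\theta^{(i)}=\frac{\tau_i}{\sqrt{\sigma_{xx}}}\,(\sigma_{xx},\sigma_{xy})^\top .$$
Then $V_i\mid\tau_i\sim N(\tau_i,1)$ and $a\theta_y^{(i)}=b\tau_i$. The residuals $Y_i-\sigma_{xy}X_i/\sigma_{xx}$ are independent of $(V,\tau)$. Since $S$ is a function of the data, $\omega=P(\tau_S=0\mid Z)$ satisfies
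$$\ln\frac{1-\omega}{\omega}=\ln\frac m{k-m}+TV_S-\frac{T^2}2 . \tag{7}$$
The smallest posterior expected loss is nonnegative, and it equals
$$\ln E[e^{-b\tau_S}\mid Z]+bE[\tau_S\mid Z]\ \ge\ \ln\omega+bT(1-\omega). \tag{8}$$

Consider the event $\Omega=\{\ell+\varepsilon<V_S\le\ell+3\varepsilon\}$, and let $k\to\infty$ with $m,\varepsilon$ fixed. Uniformly on $\Omega$, the right side of (7) is $(V_S-\ell)\ell+O(1)$. Hence on $\Omega$ we have $T\omega\to0$ and $\ln\omega\ge-3\varepsilon\ell-O(1)$, so (8) is at least $(b-3\varepsilon)\ell-O(1)$.

For fixed $s>0$, we have $k\Phi(-\ell-s)\to0$. Therefore, marginally,
$$P(V_S\le\ell+s)=\Big\{1-\Big(1-\frac mk\Big)\Phi(-\ell-s)-\frac mk\Phi(2\varepsilon-r-s)\Big\}^k\longrightarrow e^{-m\Phi(2\varepsilon-r-s)}.$$
The minimax risk is at least the Bayes risk, so
$$\liminf_{k\to\infty}\frac1\ell\inf_\delta\sup_\theta R(\delta,\theta)\ge(b-3\varepsilon)\Big\{e^{-m\Phi(-r-\varepsilon)}-e^{-m\Phi(-r+\varepsilon)}\Big\}.$$
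As $m=e^{r^2/2}\to\infty$, the expression in braces tends to one. Letting $\varepsilon\downarrow0$ completes the proof. ∎

**Remark 3.** The maximum risk of $\delta_{N,2}$ is exponentially larger. At equal means, Lemma 1 gives
$$M(\delta_{N,2},\theta)=E_\theta|A(X)|\ge k\Phi(b-\ell)\Phi(\ell)^{k-1}.$$
By (6), the risk there is at least $\exp\{(1+o(1))\,b\sqrt{2\ln k}\}$.

## 4. Some Results on the Least Possible Bias

Throughout this section $h=a\sigma_{xy}<0$. Put
$$\beta(\delta)=\sup_\theta|\ln M(\delta,\theta)|=|a|\sup_\theta|B(\delta,\theta)|,\qquad \beta_k=\inf_\delta\beta(\delta).$$
By Lemma 1, $M(\delta,\cdot)$ is a Gaussian mixture whose mixing density is nonnegative and vanishes near ties for first place. We must find how flat such a mixture can be. The answer involves the function
$$\lambda(s)=\sum_{n\ge1}\ln\coth\frac{(2n-1)\pi^2}{2s^2},\qquad s>0 .$$

We use Jacobi's triple product identity: for $0<q<1$ and complex $z\neq0$,
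$$\sum_{n\in\mathbb Z}q^{n^2}z^n=\prod_{n\ge1}(1-q^{2n})(1+q^{2n-1}z)(1+q^{2n-1}/z). \tag{9}$$
Taking $z=\pm1$ and $q=e^{-\pi^2/s^2}$ gives $e^{2\lambda(s)}=\sum q^{n^2}\big/\sum(-1)^nq^{n^2}$, the ratio displayed in Section 1.

The following two lemmas are needed.

**Lemma 2.** *For $c>0$, let $G_c(t)=\sum_{n\in\mathbb Z}\phi(t-(2n+1)c)$. Then $G_c$ attains its maximum at the odd multiples of $c$ and its minimum at the even multiples, and*
$$G_c(c)/G_c(0)=e^{2\lambda(\sqrt2c)}.$$
*Thus, with $\kappa_c=\{G_c(0)G_c(c)\}^{-1/2}$, we have $|\ln(\kappa_cG_c)|\le\lambda(\sqrt2c)$.*

*Proof.* Poisson summation and (9), with $q=e^{-\pi^2/(2c^2)}$, give
$$2c\,G_c(t)=\sum_{n\in\mathbb Z}(-1)^nq^{n^2}e^{i\pi nt/c}=\prod_{n\ge1}(1-q^{2n})\big(1-2q^{2n-1}\cos(\pi t/c)+q^{4n-2}\big).$$
Each factor is positive and decreasing in $\cos(\pi t/c)$, and the assertions follow. ∎

The next lemma provides a function that certifies that this lattice mixture is the flattest one. The use of a function with double zeros at the nodes of an extremal measure goes back to Chebyshev, Markov and Stieltjes; see Karlin and Studden (1966). Related extremal problems for Gaussian sums are studied by Faulhuber and Steinerberger (2023), for periodic configurations of given density, and by Polyanskiy and Wu (2020), for compactly supported mixing measures. Here the mixing measure is constrained only by a single gap in its support.

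**Lemma 3.** *Let $c>0$ and $\lambda=\lambda(\sqrt2c)$. There are positive numbers $\alpha_j$, $j\in\mathbb Z$, with*
$$\sum_{j\ \mathrm{odd}}\alpha_j=e^{-\lambda},\qquad\sum_{j\ \mathrm{even}}\alpha_j=e^{\lambda},$$
*such that the continuous function $F(x)=\sum_j(-1)^{j+1}\alpha_j\phi(x-jc)$ has the following properties.*

*(i) $F$ is even, $F(x)\ge0$ for $|x|\ge c$, and the real zeros of $F$ are exactly the odd multiples of $c$.*

*(ii) $\ln|F/\phi|$ is integrable with respect to every nondegenerate normal distribution.*

*Proof.* Put $p=e^{-c^2}$ and $f_n(z)=(1+p^{2n-1}z)(1+p^{2n-1}/z)$. Define
$$J(z)=\prod_{n\ge1}f_n(z),\qquad Q(z)=f_1(z)\prod_{n\ge2}f_n(z)^2=\sum_{j\in\mathbb Z}Q_jz^j .$$
Both functions are analytic on $\mathbb C\setminus\{0\}$. We have $Q=J^2/f_1$ and $Q_j=Q_{-j}>0$.

By (9), $J(z)=C\sum_np^{n^2}z^n$ for a constant $C>0$. Hence, for every integer $j$,
$$J(p^{-j})=Cp^{-j^2/4}\sum_np^{(n-j/2)^2}\le C'p^{-j^2/4},$$
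with $C'$ independent of $j$. Also $f_1(p^{-j})\ge p^{1-|j|}$. Since all the coefficients of $Q$ are positive,
$$Q_j\le p^{j^2}Q(p^{-j})\le C'^2\,p^{\,j^2/2+|j|-1}.$$
So the numbers $\alpha_j=\gamma Q_jp^{-j^2/2}$ are summable. We choose $\gamma>0$ so that $\sum_{j\text{ odd}}\alpha_j=e^{-\lambda}$.

Because $\phi(x-jc)=\phi(x)e^{jcx}p^{j^2/2}$, we have
$$F(x)=-\gamma\,\phi(x)\,Q(-e^{cx}).$$
The factor
$$f_n(-e^{cx})=\big(1-e^{c(x-(2n-1)c)}\big)\big(1-e^{-c(x+(2n-1)c)}\big)$$
vanishes exactly at $x=\pm(2n-1)c$. For $n=1$ it is negative when $|x|>c$, and all the other factors of $Q$ are squared. This proves (i).

Summing $F$ over the odd multiples of $c$ gives
$$0=\sum_j(-1)^{j+1}\alpha_jG_c(jc)=G_c(c)\sum_{j\text{ odd}}\alpha_j-G_c(0)\sum_{j\text{ even}}\alpha_j .$$
By Lemma 2, $\sum_{j\text{ even}}\alpha_j=e^{\lambda}$.

For (ii), note that
$$J(-e^{cx})=Ce^{x^2/4}\sum_n(-1)^ne^{-(x/2-nc)^2}.$$
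The last sum is analytic and not identically zero, and its modulus has period $2c$. Thus $\ln|F/\phi|$ is the sum of $x^2/2$, a locally integrable periodic function, and $-\ln|f_1(-e^{cx})|$. The last term is locally integrable and is $O(|x|)$ at infinity. This proves (ii). ∎

**Theorem 4.** *Let $a\sigma_{xy}<0$.*

*(i) For two populations, $\beta_2=\lambda(|b|)$, and no estimator attains this infimum.*

*(ii) For every $k\ge2$,* $\ \lambda(|b|)\le\beta_k\le k\,\lambda(k|b|/\sqrt2)$.

*(iii) For fixed $k$,* $\ \beta_k=\dfrac{k-1}{4k}\,b^2+O(|b|)$ *as $|b|\to\infty$.*

*Proof.* Put $c=|b|/\sqrt2$, $\lambda=\lambda(|b|)$ and $D=(V_1-V_2)/\sqrt2$. Note that $i\in A(X)$ if and only if $V_i-V_j>|b|$ for all $j\ne i$. In particular, $A(X)$ has at most one element.

*Lower bound in (i).* Let $\delta$ be an estimator with $\beta=\beta(\delta)<\infty$. We allow any $k$ for the moment. Fix $K>0$, and define a line of parameters $\theta(t)$, $t\in\mathbb R$, by
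$$\theta^{(1)}=-\theta^{(2)}=\frac t{\sqrt{2\sigma_{xx}}}(\sigma_{xx},\sigma_{xy})^\top,\qquad\theta^{(j)}=(-K,-K)^\top\quad(j\ge3).$$
Under $\theta(t)$ we have $D\sim N(t,1)$, and the likelihood ratio of $\theta(t)$ to $\theta(0)$ is $e^{tD-t^2/2}$. Let $g(x)=E_{\theta(0)}[w(Z)\mid D=x]\ge0$. By Lemma 1,
$$M(\delta,\theta(t))=\int g(x)\phi(x-t)\,dx\in[e^{-\beta},e^{\beta}].$$
Take $F$ from Lemma 3. Since $\sum_j\alpha_j<\infty$, Fubini's theorem gives
$$\int Fg\,dx=\sum_j(-1)^{j+1}\alpha_jM(\delta,\theta(jc))\le e^{\beta-\lambda}-e^{\lambda-\beta}=2\sinh(\beta-\lambda). \tag{10}$$

Now let $k=2$. Then $w=0$ when $|D|\le c$, and $w>0$ when $|D|>c$. So $g=0$ almost everywhere on $[-c,c]$, and $g>0$ almost everywhere outside it. By Lemma 3(i), the left side of (10) is strictly positive. Hence $\beta>\lambda$.

*Upper bound in (i).* For $0<\varepsilon<\min(1,c)$, take $w_1=w_2=g_\varepsilon(D)$ in (4), where
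$$g_\varepsilon(x)=\varepsilon+\frac{\kappa_c}{\varepsilon}\sum_{n\ge0}\mathbf 1\{(2n+1)c<|x|\le(2n+1)c+\varepsilon\}.$$
Replacing $Z$ by $Z-v_S$ increases $|D|$ by $c$. So this estimator is
$$\delta_\varepsilon=\delta_{N,2}+\frac1a\ln g_\varepsilon(|D|+c).$$
For any $\theta$, write $t=E_\theta D$. Lemma 1 gives
$$M(\delta_\varepsilon,\theta)=\int_{|x|>c}g_\varepsilon(x)\phi(x-t)\,dx=\kappa_cG_c(t)+O(\varepsilon).$$
The error is uniform in $t$, because $\sum_n\sup_{|s|\le1}|\phi'(t-(2n+1)c+s)|$ is bounded in $t$. By Lemma 2,
$$\beta(\delta_\varepsilon)\le\lambda+O(\varepsilon). \tag{11}$$
This proves (i).

*Lower bound in (ii).* Return to the estimator $\delta$ in (10), with $k\ge3$. Now $g$ need not vanish on $[-c,c]$, and we must bound its mass there. Exponential tilting by a linear function $T$ of $Z$ only changes the mean vector. Therefore
$$E_\theta\big[w(Z)e^{T}\big]\le e^{\beta}E_\theta\, e^{T}. \tag{12}$$
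If $|D|\le c$ and $w(Z)>0$, then some $j\ge3$ belongs to $A(X)$, and so $X_j>X_1$. Hence
$$\int_{-c}^cg\phi\,dx\le\sum_{j\ge3}E_{\theta(0)}\big[w(Z)e^{X_j-X_1}\big]\le(k-2)\,e^{\beta-K+\sigma_{xx}}.$$
The ratio $F/\phi$ is bounded on $[-c,c]$, and $F\ge0$ elsewhere. So (10) gives $2\sinh(\beta-\lambda)\ge-Ce^{-K}$, with $C$ independent of $K$. Letting $K\to\infty$ gives $\beta\ge\lambda$.

*Upper bound in (ii).* Fix $s>|b|$ and $0<\eta<(s-|b|)/2$. For $j=1,\dots,k$, let $u_j$ equal $\kappa_{ks/2}/(2\eta)$ within distance $\eta$ of the lattice $js+ks\mathbb Z$, and zero elsewhere. The convolution $\phi*u_j$ is an average of translates of $\kappa_{ks/2}G_{ks/2}$. By Lemma 2, $|\ln(\phi*u_j)|\le\lambda(ks/\sqrt2)$.

Where $\prod_ju_j(V_j)>0$, any two of the $V_j$ differ by more than $|b|$, so $|A(X)|=1$. Take every $w_i$ equal to $\varepsilon+\prod_ju_j(V_j)$. Then
$$0\le M(\delta,\theta)-\prod_j(\phi*u_j)(E_\theta V_j)\le\varepsilon .$$
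Letting $\varepsilon\downarrow0$ and then $s\downarrow|b|$ proves (ii).

*Proof of (iii).* Let $d_i=|b|\big(e_i-k^{-1}(1,\dots,1)^\top\big)$ and $\varrho^2=\|d_i\|^2=b^2(k-1)/k$. If $i\in A(X)$, then $d_i^\top V>\varrho^2$. For any estimator with $\beta=\beta(\delta)<\infty$, inequality (12) at $\theta=0$ gives
$$e^{-\beta}\le E_0w(Z)\le\sum_iE_0\big[w(Z)e^{d_i^\top V-\varrho^2}\big]\le k\,e^{\beta-\varrho^2/2}.$$
Thus $\beta_k\ge\varrho^2/4-\frac12\ln k$.

Conversely, $M(\delta_{N,2},\theta)=P_\theta(A(X)\neq\emptyset)\le1$. Let $i$ maximize $\theta_x^{(i)}$. If $\xi-d_i$ lies in the unit ball and its $i$th coordinate is strictly the largest, then $i\in A(X)$. This event has probability at least $C_ke^{-(\varrho+1)^2/2}$, where $C_k>0$ depends only on $k$. Adding a suitable constant to $\delta_{N,2}$ therefore gives $\beta_k\le(\varrho+1)^2/4-\frac12\ln C_k$. ∎

**Remark 4.** As $s\downarrow0$, $\lambda(s)\sim2e^{-\pi^2/s^2}$. So, for fixed $k$, part (ii) shows that $\ln(1/\beta_k)$ is of exact order $b^{-2}$ as $b\uparrow0$. The unavoidable bias is positive whenever $a\sigma_{xy}<0$, but it is smaller than every power of $|a|$. An expansion around squared error cannot detect it.

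The next theorem gives the cost in risk of approaching the least bias.

**Theorem 5.** *Let $k=2$ and $a\sigma_{xy}<0$, with $a$ and $\Sigma$ fixed. As $\varepsilon\downarrow0$,*
$$\inf\Big\{\sup_\theta R(\delta,\theta):\ \beta(\delta)\le\lambda(|b|)+\varepsilon\Big\}=\ln\frac1\varepsilon+O(1).$$

*Proof.* Since $g_\varepsilon\ge\varepsilon$, (6) and (11) give $\sup_\theta R(\delta_\varepsilon,\theta)\le\ln(1/\varepsilon)+O(1)$. Replacing $\varepsilon$ by a small constant multiple of itself proves the upper bound.

For the lower bound, let $\beta(\delta)\le\lambda(|b|)+\varepsilon$. We may assume that $R(\delta,0)<\infty$, so that $W=a(\delta-\theta_y^S)$ is integrable at $\theta=0$. Put $H=F/\phi$. Lemma 1 with $f=H(D)\mathbf 1\{|D|>c\}$, followed by (10), gives
$$E_0\big[e^{W}H(|D|+c)\big]=\int Fg\,dx\le2\sinh\varepsilon .$$
By Lemma 3(ii), the constant $C=E_0\ln H(|D|+c)$ is finite. Jensen's inequality now gives $E_0W+C\le\ln(2\sinh\varepsilon)$. Therefore
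$$R(\delta,0)\ge-E_0W-1\ge\ln\frac1{2\sinh\varepsilon}+C-1 .\qquad∎$$

## 5. An Application to the Poultry Feeds Data

Arshad et al. (2019) analyse egg weight $X$ and cholesterol level $Y$ under two feeds, with 48 observations on each. The sample mean vectors are $(59.0997,\,131.4569)$ and $(58.3516,\,195.7275)$, so the first feed is selected. We treat their pooled covariance matrix as known. Since our observations are the sample means, we divide it by 48, and our figures differ from theirs for this reason. This gives $\sigma_{xx}=0.1701$, $\sigma_{xy}=0.8347$ and $\sigma_{yy}=19.853$.

For $a=1$, the observed gap $0.748$ is below $2a\sigma_{xy}=1.669$, so the correction in Remark 1 applies. We get $\delta_{N,2}=121.53$ and $\delta_U=120.84$. No moment-unbiased estimator exists.

For $a=-1$, the moment-unbiased estimate is $\delta_M=141.38$, and no LINEX-unbiased estimator exists. Here $|b|=2.024$. By Theorem 4, every estimator has an absolute LINEX bias above $0.181$ at some parameter value.

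## 6. Risk and Bias Comparisons of Estimators

For $k=2$ the comparisons can be made exactly. Let $D$ and $c=|b|/\sqrt2$ be as in Section 4, and put $t=E_\theta D$. Then $E_\theta\xi_S=\sqrt2\,\phi(t)$.

**(1)** For $a\sigma_{xy}>0$, Lemma 1 and (6) give
$$R(\delta_{N,2},\theta)=\tfrac12a^2\sigma_{yy}-2c\,\phi(t)+P_\theta(|D|<c),$$
$$R(\delta_U,\theta)=\tfrac12a^2\sigma_{yy}-2c\,\phi(t)+(\ln2)\,P_\theta(|D|<2c).$$
Both risks tend to the no-selection value $a^2\sigma_{yy}/2$ as $|t|\to\infty$. At a tie, $\delta_U$ has the smaller risk when $c$ is large. As $a\to0$, however, its risk at a tie is of order $|a|$, while that of $\delta_{N,2}$ is of order $a^2$. So $\delta_U$ is suited to markedly asymmetric losses or to many populations, and not to nearly quadratic losses.

**(2)** For $a\sigma_{xy}<0$, $M(\delta_{N,2},\theta)=P_\theta(|D|>c)$ ranges over $[2\Phi(-c),1)$. Within the class $\mathcal Q_d=\{Y_{[2]}+d:d\in\mathbb R\}$ of Arshad et al. (2019), the least value of $\beta(\delta)$ is therefore $-\frac12\ln\{2\Phi(-c)\}$. Table 1 compares it with Theorem 4.

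**Table 1.** Infimum of $|a|\sup_\theta|B(\delta,\theta)|$ for $k=2$ and $a\sigma_{xy}<0$.

| $-b$ | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|
| Within $\mathcal Q_d$ | 0.162 | 0.368 | 0.925 | 1.692 |
| All estimators | $1.4\times10^{-17}$ | $1.0\times10^{-4}$ | 0.171 | 0.779 |

## References

Andrews, I., Kitagawa, T. and McCloskey, A. (2024). Inference on winners. *Quart. J. Econ.* 139, 305–358.

Arshad, M. and Abdalghani, O. (2020). On estimating the location parameter of the selected exponential population under the LINEX loss function. *Braz. J. Probab. Stat.* 34, 167–182.

Arshad, M., Abdalghani, O. and Meena, K. R. (2019). Estimation after selection from bivariate normal population using LINEX loss function. arXiv:1911.05422.

Cohen, A. and Sackrowitz, H. B. (1989). Two stage conditionally unbiased estimators of the selected mean. *Statist. Probab. Lett.* 8, 273–278.

Dahiya, R. C. (1974). Estimation of the mean of the selected population. *J. Amer. Statist. Assoc.* 69, 226–230.

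Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. B* 54, 41–81.

Faulhuber, M. and Steinerberger, S. (2023). Maximal polarization for periodic configurations on the real line. arXiv:2305.01532.

Gupta, S. S. (1965). On some multiple decision (selection and ranking) rules. *Technometrics* 7, 225–245.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics.* Interscience.

Lehmann, E. L. (1951). A general concept of unbiasedness. *Ann. Math. Statist.* 22, 587–592.

Misra, N. and van der Meulen, E. C. (2003). On estimating the mean of the selected normal population under the LINEX loss function. *Metrika* 58, 173–183.

Mohammadi, Z. and Towhidi, M. (2017). Estimating the parameters of a selected bivariate normal population. *Statist. Probab. Lett.* 122, 205–210.

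Nematollahi, N. and Jafari Jozani, M. (2016). On risk unbiased estimation after selection. *Braz. J. Probab. Stat.* 30, 91–106.

Parsian, A. and Farsipour, N. S. (1999). Estimation of the mean of the selected population under asymmetric loss function. *Metrika* 50, 89–107.

Polyanskiy, Y. and Wu, Y. (2020). Note on approximating the Laplace transform of a Gaussian on a complex disk. arXiv:2008.13372.

Putter, J. and Rubinstein, D. (1968). On estimating the mean of a selected population. Technical Report 165, Department of Statistics, University of Wisconsin.

Robbins, H. (1988). The U,V method of estimation. In *Statistical Decision Theory and Related Topics IV*, Vol. 1, 265–270. Springer.

Shi, K. and Barber, R. F. (2026). Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403.

Vellaisamy, P. (2009). A note on unbiased estimation following selection. *Stat. Methodol.* 6, 389–396.

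Zellner, A. (1986). Bayesian estimation and prediction using asymmetric loss functions. *J. Amer. Statist. Assoc.* 81, 446–451.
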